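# Facet-Defining Multilevel Partition Inequalities for Chance-Constrained Multi-Terminal Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polyhedron of the chance-constrained Steiner tree problem with equally likely scenarios. Song and Zhang gave sufficient conditions for a scenario-based Steiner partition inequality to define a facet. For a partition with $p$ parts, their conditions require at least $p-1$ edges to fail in one scenario. We remove this restriction by passing to a larger class of mixing inequalities, which we call multilevel partition inequalities. We give three conditions that every facet in this class satisfies. They are sufficient when the levels are nested and each level has a spanning tree that meets the chance constraint, with a small margin, before and after any single edge exchange. This yields facets with arbitrarily many parts even when only one edge fails at a time, as well as an exact characterization for the original inequalities. When all nodes are terminals, we determine which facets with positive coefficients on a chain of nested scenarios belong to the class. Recognizing the facets in the class is NP-complete, and takes polynomial time for a fixed number of terminals.

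**Keywords:** Stochastic network design, Steiner tree, Chance constraint, Mixing inequalities, Facets

## 1 Introduction

Partition inequalities are a basic tool in network design. They describe the dominant of the spanning tree polytope (Chopra [3]), and Chopra and Rao [4] determine when they define facets for the Steiner tree problem. For networks whose edges fail at random, Song and Luedtke [18] study formulations and facets when two nodes, or all nodes, must be connected with high probability. Song and Zhang [19] extend this work to arbitrary terminal sets.

In their model we are given an undirected graph $G=(V,E)$, a terminal set $T\subseteq V$ with $|T|\ge2$, and a set $K$ of $N$ equally likely scenarios. The edges that survive in scenario $k$ form the graph $G_k=(V,E_k)$. We must buy a cheapest edge set that connects $T$ in all but at most $q$ scenarios. The variable $x_e$ records the purchase of edge $e$, and $z_k=1$ requires connectivity in scenario $k$.

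A *Steiner partition* divides $V$ into $p\ge2$ parts, each containing a terminal. Let $C$ be the set of edges of $E_k$ that join different parts, and write $x(C)=\sum_{e\in C}x_e$. The main polyhedral result of [19] gives sufficient conditions for the *scenario-based Steiner partition inequality*

$$x(C)\ge (p-1)z_k \tag{1}$$

to define a facet. The first condition is that $E\setminus C$ alone satisfies the chance constraint. The edges that fail in scenario $k$ must then connect all $p$ parts. So if at most $f$ edges fail in any scenario, the result says nothing about partitions with more than $f+1$ parts.

In this paper, we prove a facet theorem without this restriction. Suppose that the parts are connected in $G_k$ and that $(V,E\setminus C)$ has $r<p$ components. Then (1) can be strengthened to

$$x(C)\ge r-1+(p-r)z_k, \tag{2}$$

and the theorem of [19] concerns the case $r=1$. For (2) to define a facet, some spanning tree on the $r$ components must satisfy the chance constraint together with $E\setminus C$. We characterize when (2) defines a facet, for every $r$, provided that one such tree still does so after any single edge exchange. The characterization also relaxes the 2-connectivity condition of [19]. It is a special case of our main result, Theorem 1, which allows a chain of nested scenarios.

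The inequalities we study are mixing inequalities, and their validity is not new. Such inequalities originate with Atamtürk et al. [1] and Günlük and Pochet [11]. They were developed for chance constraints by Luedtke et al. [17], Küçükyavuz [14], Luedtke [16], and Kılınç-Karzan et al. [13]. Song and Zhang [19] use them computationally but give no facet conditions for them in general. Liu and Küçükyavuz [15] obtain facets by combining mixing with lot-sizing structure. We are not aware of a comparable result for connectivity constraints.

Section 2 defines the polyhedron and the inequalities. Section 3 proves the facet theorem, its consequences for (1) and (2), and a classification result for $T=V$. Section 4 determines the complexity of recognizing these facets.

## 2 Problem formulations

### 2.1 Scenario-based formulation

We allow parallel edges, and two parallel edges form a cycle. We assume that $1\le q<N$ and that every $E_k$ connects $T$. A point $(x,z)\in\mathbb Z_+^E\times\{0,1\}^K$ is *feasible* if $\sum_jz_j\ge N-q$ and $\{e\in E_j: x_e\ge1\}$ connects $T$ whenever $z_j=1$. Let $P$ be the convex hull of the feasible points. This is the polyhedron $\operatorname{conv}(\bar Y^\uparrow)$ of [19].

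The all-ones point stays feasible if we increase one $x_e$ or decrease one $z_j$, so $P$ is full-dimensional. Call a feasible point *tight* for a valid inequality if it satisfies it at equality. The inequality defines a facet exactly when every linear equation that holds at all tight points is a multiple of it.

Fix a nonempty set $C\subseteq E$. A set $Q\subseteq C$ *serves* scenario $j$ if $E_j\cap(Q\cup(E\setminus C))$ connects $T$. Let $D(Q)$ be the set of scenarios that $Q$ does not serve. We call $Q$ *reliable* if $|D(Q)|\le q$. In that case the point

$$v(Q)=(\mathbf 1_{Q\cup(E\setminus C)},\ \mathbf 1_{K\setminus D(Q)})$$

is feasible. Conversely, if $(x,z)$ is feasible and $Q$ is the support of $x$ in $C$, then $z\le\mathbf 1_{K\setminus D(Q)}$ and $Q$ is reliable.

For a Steiner partition and a scenario $k$, the *shrunk graph* has the parts as nodes and the set $C$ of (1) as edges. In our notation, Theorem 1 of [19] states that (1) is facet-defining for $P$ if:

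- **(S1)** The empty set is reliable.
- **(S2)** Every part is connected in $G_k$, and the shrunk graph is 2-connected.
- **(S3)** Every scenario is served by some spanning tree of the shrunk graph.

Here 2-connected means connected and without a cut node. Equivalently, the graph is connected and any two edges lie on a common cycle.

### 2.2 Multilevel partition inequalities

Let $C$ be any nonempty edge set, and let $E'\subseteq E$. A *terminal component for $E'$* is a component of $(V,E'\setminus C)$ that meets $T$. The graph $H(E')$ has these components as nodes. Its edges are the edges of $C\cap E'$ that join two different terminal components.

**Lemma 1.** *Let $H(E')$ have $n$ nodes, and let $Q\subseteq C$. If $E'\cap(Q\cup(E\setminus C))$ connects $T$, then $|Q|\ge n-1$. When $|Q|=n-1$, this set connects $T$ if and only if $Q$ is a spanning tree of $H(E')$.*

*Proof.* Contract each component of $(V,E'\setminus C)$. The terminals are connected exactly when $Q\cap E'$ contains a tree covering the $n$ terminal components. Such a tree has at least $n-1$ edges, with equality exactly when it has no other node. ∎

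A *base set* is a set $E^0\subseteq E$ that contains $E_j$ for at least $q+1$ scenarios $j$. For example, $E$ is a base set. Choose a base set and distinct scenarios $k_1,\dots,k_l$, where $l\ge0$. Put $E^i=E_{k_i}$ for $i\ge1$. For $i=0,\dots,l$, let $H_i=H(E^i)$ and let $p_i$ be its number of nodes. Consider

$$x(C)\ge p_0-1+\sum_{i=1}^l(p_i-p_{i-1})z_{k_i}. \tag{3}$$

When $p_0<p_1<\dots<p_l$, we call (3) a *multilevel partition inequality*. Inequality (2) is the case $l=1$, $E^0=E$. The case $l=0$, $p_0\ge2$ gives probabilistic Steiner $p$-cut inequalities in the sense of [19].

A *tree of level $i$* is a spanning tree of $H_i$, viewed as a subset of $C$. In Section 3, a *tree* means a tree of some level. The *level* of a feasible point is the largest $i$ with $z_{k_i}=1$, or $0$ if there is none.

**Proposition 1.** *Inequality (3) is valid for $P$ if $p_0\le\dots\le p_l$. If these inequalities are strict, a feasible point of level $i$ is tight if and only if $z_{k_1}=\dots=z_{k_i}=1$ and the restriction of $x$ to $C$ is the incidence vector of a tree of level $i$.*

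*Proof.* The support of a feasible point of level $i$ connects $T$ within $E^i$. For $i=0$, this holds because $z_j=1$ for one of the $q+1$ scenarios with $E_j\subseteq E^0$. Lemma 1 gives $x(C)\ge p_i-1$, and the right-hand side of (3) is at most $p_i-1$. The equality cases of these two bounds give the second claim. ∎

We say that the levels are *nested* if the following holds for $i=1,\dots,l$: every terminal component for $E^i$ lies in a terminal component for $E^{i-1}$, and every edge of $H_i$ belongs to $E^{i-1}$. This is the case if $E^0\supseteq E^1\supseteq\dots\supseteq E^l$. In particular, it is automatic when $l\le1$ and $E^0=E$.

**Lemma 2.** *Suppose that $p_0<\dots<p_l$ and the levels are nested. A tree $B$ of level $i$ contains a tree of every lower level. It serves $k_1,\dots,k_i$ and none of $k_{i+1},\dots,k_l$. If $B$ is contained in a tree $B'$ of higher level, then $D(B')\subsetneq D(B)$.*

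*Proof.* Let $i\ge1$. Inclusion maps the nodes of $H_i$ onto the nodes of $H_{i-1}$. It turns each edge of $B$ into a loop or an edge of $H_{i-1}$. The image of $B$ is connected and spanning, so it contains a tree of level $i-1$. Induction gives the first claim, and Lemma 1 gives the second. Finally, if $B'$ has level $i'>i$, it serves everything that $B$ serves, and also $k_{i'}$. ∎

## 3 Strength of valid inequalities

Two trees of the same level are *neighbors* if they differ by the exchange of one edge. A tree $B$ is *safe* if $|D(B)|<q$, or if $|D(B)|=q$ and $B$ is contained in a tree of higher level. Let $J$ be the set of scenarios that are served by no tree $B$ with $|D(B)|<q$.

**Theorem 1.** *If the multilevel partition inequality (3) is facet-defining for $P$, then:*

1. *Every level has a reliable tree.*
2. *There is no set $A$ with $\emptyset\ne A\subsetneq C$ such that every cycle of $H_0,\dots,H_l$ lies in $A$ or in $C\setminus A$.*
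3. *The vectors $\mathbf 1_{J\setminus D(B)}$, taken over the reliable trees $B$, span $\mathbb R^J$. (This holds trivially if $J=\emptyset$.)*

*Conversely, suppose that the levels are nested and that condition 1 holds in the following stronger form:*

*1′. Every level has a safe tree whose neighbors are all safe.*

*Then (3) is facet-defining for $P$ if and only if conditions 2 and 3 hold.*

*Proof.* We first prove necessity. If a condition fails, we exhibit an equation that holds at all tight points and is not a multiple of (3).

Suppose that level $i$ has no reliable tree. By Proposition 1, no tight point has level $i$. With the conventions $z_{k_0}=1$ and $z_{k_{l+1}}=0$, all tight points then satisfy $z_{k_i}=z_{k_{i+1}}$. This nontrivial equation does not involve $x$.

Suppose that condition 1 holds and a set $A$ violates condition 2. Let $B$ be a tree of level $i$. For every edge of $H_i$ in $A\setminus B$, its fundamental cycle with respect to $B$ lies in $A$. Hence $B\cap A$ is a maximal forest among the edges of $H_i$ in $A$, and its size $n_i$ does not depend on $B$. All tight points therefore satisfy

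$$x(A)=n_0+\sum_{i=1}^l(n_i-n_{i-1})z_{k_i}.$$

Suppose that condition 3 fails, and let $\nu\in\mathbb R^J\setminus\{0\}$ be orthogonal to the given vectors. Take a tight point $(x,z)$ with tree $B$. If $|D(B)|=q$, then $z=\mathbf 1_{K\setminus D(B)}$. If $|D(B)|<q$, then $B$ serves no scenario of $J$. In both cases $z$ agrees with $\mathbf 1_{J\setminus D(B)}$ on $J$. Hence $\sum_{j\in J}\nu_jz_j=0$ at all tight points.

We now prove sufficiency. By Lemma 2, $v(B)$ is tight for every reliable tree $B$. Also by Lemma 2, every safe tree is contained in a tree $B'$ with $|D(B')|<q$. Therefore safe trees serve no scenario of $J$. A safe tree of level $l$ serves $k_1,\dots,k_l$, so none of these scenarios is in $J$.

Let $\mu^\top x=\gamma+\nu^\top z$ hold at all tight points. Increasing $x_e$ for $e\notin C$ preserves tightness, so $\mu_e=0$ outside $C$. If $j\notin J\cup\{k_1,\dots,k_l\}$, then some tree $B$ with $|D(B)|<q$ serves $j$. The point $v(B)$ stays feasible and tight when we set $z_j=0$, so $\nu_j=0$. Evaluating the equation at $v(B)$ now gives

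$$\mu(B)=\gamma+\nu_{k_1}+\dots+\nu_{k_i}\quad\text{for every safe tree $B$ of level $i$.} \tag{4}$$

Let $B_i$ be the tree of level $i$ given by condition 1′. Comparing (4) for $B_i$ and its neighbors shows that $\mu$ is constant on every fundamental cycle of $B_i$ in $H_i$. Choose a value $\lambda$ that $\mu$ takes on $C$, and put $A=\{e\in C:\mu_e=\lambda\}$. Each of these fundamental cycles lies in $A$ or avoids $A$.

Any cycle $Z$ of $H_i$ is a symmetric difference of fundamental cycles. So $Z\cap A$ is one as well, and it has even degree at every node. Being a subset of a cycle, it is empty or equal to $Z$. Condition 2 now gives $A=C$.

Subtract $\lambda$ times the equality form of (3) from our equation, so that $\mu=0$. Then (4), applied to $B_0,\dots,B_l$, gives $\gamma=\nu_{k_1}=\dots=\nu_{k_l}=0$. What remains is $\sum_{j\in J}\nu_jz_j=0$. This holds at $v(B)$ for every reliable tree $B$, so condition 3 gives $\nu=0$. The original equation was therefore $\lambda$ times (3). ∎

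We next specialize the theorem to (2). There, $H_1$ is the shrunk graph. The graph $H_0$ arises from it by merging parts that are joined by failed edges and deleting loops.

For an edge $e$ of $H_0$, count the scenarios $j$ in which $e$ fails or an end of $e$ is separated from all terminals in $(V,E_j\setminus C)$. Let $w$ be the largest such count, with $w=0$ if $H_0$ has no edges.

**Corollary 1.** *Let the parts of a Steiner partition be connected in $G_k$, and let $r<p$.*

*(a) Inequality (2) is facet-defining only if some spanning tree of $H_0$ is reliable.*

*(b) Suppose that some spanning tree $B^*$ of $H_0$ and all its neighbors are reliable. This holds, in particular, if $|D(B^*)|+w\le q$. Then (2) is facet-defining if and only if conditions 2 and 3 of Theorem 1 hold.*

*(c) If all spanning trees of $H_0$ are reliable, then condition 3 is equivalent to (S3). Moreover, (S3) holds whenever every part is connected in every scenario.*

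*Proof.* Part (a) follows from condition 1.

For (b), note that $H_1$ is connected and has edge set $C$. Every tree of level 0 is a forest in $H_1$, so it extends to a tree of level 1. Thus reliable trees of level 0 are safe.

Extend $B^*$ to a tree $B_1$ of level 1, and let $B'$ be $B_1$ or a neighbor of $B_1$. The forest $B'\cap B^*$ misses at most one edge of $B^*$. By Lemma 2, it extends within $B'$ to a tree $B$ of level 0. This tree is $B^*$ or a neighbor of $B^*$, so $|D(B')|<|D(B)|\le q$. Hence condition 1′ holds.

For the bound involving $w$, suppose that $B^*$ serves $j$. Each of the $r$ components of $(V,E\setminus C)$ contains a terminal component for $E_j$, and by Lemma 1 there are at most $r$ of these. So $H(E_j)$ is a spanning subgraph of $H_0$ that contains $B^*$. It also contains an edge $e$ of $H_0$ unless $j$ is counted for $e$. A neighbor of $B^*$ with new edge $e$ therefore loses at most $w$ of the scenarios that $B^*$ serves.

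For (c), Lemma 2 shows that every tree $B$ of level 1 has $|D(B)|<q$. Every tree is contained in a tree of level 1. So $J$ consists of the scenarios served by no tree, and condition 3 says that $J=\emptyset$, which is (S3).

Finally, suppose that every part is connected in $G_j$, and let $Q\subseteq C$ be a minimal set serving $j$. All edges of $Q$ survive in scenario $j$, so an edge on a cycle of $Q$ in $H_1$ could be deleted. Hence $Q$ is a forest of $H_1$, and it extends to a spanning tree serving $j$. ∎

If $r=p$, the strengthened inequality is $x(C)\ge p-1$, and Theorem 1 applies with $l=0$.

**Example 1.** Let $H$ be any simple 2-connected graph with $p\ge3$ nodes. Form $G$ by replacing each node with a triangle, and let $T=V$. For each edge of $G$, take one scenario in which that edge alone fails. Let $p-1\le q<N$, and partition $V$ into the triangles. Condition (S1) fails for every scenario. We claim that, for every edge $e$ of $H$,

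$$x(E(H)\setminus\{e\})\ge p-2+z_e$$

defines a facet, where $z_e$ is the variable of the scenario in which $e$ fails.

Here $H_1=H-e$ and $H_0=H/e$. A spanning tree $B$ of $H_0$ misses exactly the $p-1$ scenarios of the edges in $B\cup\{e\}$, so it is reliable. Any two edges other than $e$ lie on a cycle of $H$, which gives a cycle of $H-e$ or of $H/e$. This is condition 2. Condition 3 holds by Corollary 1(c).

When $H$ is a cycle, $H_1$ is a path. In that case we obtain a facet although (S2) fails as well.

**Example 2.** The bound $|D(B^*)|+w\le q$ cannot be relaxed by one. Let $G$ be a triangle with edges $e,f,g$, and let $T=V$ and $N=q+1$. Only $e$ fails in scenario $k$, and only $g$ fails in each other scenario. For the partition into single nodes, (2) reads $x_f+x_g\ge1+z_k$. Conditions 1 to 3 hold, and $B^*=\{f\}$ has $|D(B^*)|+w=q+1$. But $\{g\}$ is unreliable, so all tight points have $x_f=1$ and the inequality is not a facet.

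For the original inequality (1), Theorem 1 gives a characterization with no additional hypothesis. Its necessity part is elementary and, for two terminals, close in spirit to the study of scenario-based cuts in [18]. We use the following form of (S2):

- **(S2′)** The graph $H(E_k)$ has $p$ nodes, contains every edge of $C$, and is 2-connected.

Under (S2′), $H(E_k)$ is the shrunk graph. If $G_k$ is connected, then (S2′) is equivalent to (S2). Indeed, under (S2′) a component of $(V,E_k\setminus C)$ without terminals would be a component of $G_k$.

**Corollary 2.** *Inequality (1) is facet-defining for $P$ if and only if (S1), (S2′) and (S3) hold.*

*Proof.* Take $l=1$, $E^0=E$ and $k_1=k$. Condition (S1) implies $p_0=1$, because $q<N$.

Suppose that (1) defines a facet. Some tight point has $z_k=0$ and hence $x(C)=0$, which gives (S1). Another tight point has $z_k=1$, so $p_1\le p$ by Lemma 1. Every part contains a terminal component, so $p_1=p$, and (1) coincides with (3). Since $H_0$ has no edges, conditions 1 and 2 give (S2′). Condition 3 implies that every scenario is served by a tree, which gives (S3).

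Conversely, under (S1) and (S2′), inequality (1) again coincides with (3), and condition 2 holds. The only tree of level 0 is $\emptyset$. By Lemma 2, all trees are safe and every tree $B$ of level 1 has $|D(B)|<q$. Thus (S3) gives $J=\emptyset$, and Theorem 1 applies. ∎

Mixing can be applied to any coefficient vector on $x$. The next result shows when nothing beyond 0–1 vectors is needed. Its proof uses the standard decomposition of weights into level sets from the greedy algorithm (Edmonds [6]). Balas et al. [2] give related results for unions of polymatroids.

**Theorem 2.** *Let $T=V$, let $E^0$ be a base set, and let $E^0\supseteq E_{k_1}\supseteq\dots\supseteq E_{k_l}$ for distinct scenarios $k_1,\dots,k_l$. Suppose that*

$$a^\top x\ge\beta+\sum_{i=1}^l\pi_iz_{k_i} \tag{5}$$

*is facet-defining for $P$, where $a\ne0$ and all $\pi_i>0$. Let $C$ be the support of $a$. Then (5) is a positive multiple of the multilevel partition inequality (3) if and only if, for each $i=0,\dots,l$, the graph $(V,E^i)$ has a spanning tree of minimum $a$-weight whose intersection with $C$ is reliable.*

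*Proof.* For the "only if" part, take a reliable tree of level $i$, which exists by condition 1. Complete it with spanning trees of the components of $(V,E^i\setminus C)$. The result has minimum weight by Lemma 1.

For the "if" part, note that $a\ge0$, since any $x_e$ can be increased. Let $h_i$ be the minimum weight of a spanning tree of $(V,E^i)$, and put $b_i=\beta+\pi_1+\dots+\pi_i$. The reliable set $Q$ given for level $i$ serves $k_1,\dots,k_i$. Evaluating (5) at $v(Q)$ gives $h_i\ge b_i$.

Every tight point has $z_{k_1}\ge\dots\ge z_{k_l}$. Otherwise we could raise some $z_{k_s}$ to 1, stay feasible, and violate (5). As in the proof of Theorem 1, a facet has a tight point of every level $i$. At such a point, $b_i=a^\top x\ge h_i$. Hence $b_i=h_i$ for all $i$.

Write $a=\sum_t\lambda_t\mathbf 1_{A_t}$, where $\lambda_t>0$ and $C=A_1\supsetneq A_2\supsetneq\cdots$ are nonempty. Let $\rho_i(A)$ be one less than the number of components of $(V,E^i\setminus A)$. The tree found by Kruskal's algorithm has exactly $\rho_i(A_t)$ edges in $A_t$, so $h_i=\sum_t\lambda_t\rho_i(A_t)$. Thus (5) is the combination, with weights $\lambda_t$, of the inequalities

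$$x(A_t)\ge\rho_0(A_t)+\sum_{i=1}^l\bigl(\rho_i(A_t)-\rho_{i-1}(A_t)\bigr)z_{k_i}.$$

These are valid by Proposition 1. Each is tight on the whole facet, and so is a multiple of (5). Hence there is only one set $A_t$, namely $C$. Finally, $\pi_i>0$ gives $p_{i-1}<p_i$. ∎

For a facet of the form $a^\top x\ge\pi z_k$ with $\pi>0$, the reliability assumption is automatic. A tight point with $z_k=0$ shows that $\emptyset$ is reliable, and then so is every subset of $C$. By Theorem 2 and condition 2, when $T=V$ every such facet is a multiple of an inequality (1).

## 4 Computational complexity

When $T=V$, inequalities (3) with $l\le1$ and $E^0=E$ can be separated in polynomial time. Given $(\hat x,\hat z)$ with $0\le\hat z\le1$, we minimize

$$\hat x(A)-(1-\hat z_k)\rho_0(A)-\hat z_k\rho_1(A)$$

over $A\subseteq E$, for each scenario $k$ and also with $\hat z_k$ replaced by $0$. Each $\rho_i(A)$ equals $|V|-1$ minus the graphic rank of $E^i\setminus A$. The function is therefore submodular and can be minimized in polynomial time [10].

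We now turn to recognizing facets. Below, "poly" denotes a polynomial in the size of the instance.

**Theorem 3.** *Whether a multilevel partition inequality is facet-defining can be decided in time $|C|^{O(p_l)}\cdot\mathrm{poly}$, which is polynomial for fixed $|T|$. In general the problem is NP-complete, even if $T=V$, $l=0$, and conditions 1′ and 2 hold.*

*Proof.* For each tree $B$ such that $v(B)$ is feasible and tight, list the following points:

- the point $v(B)$;
- the points obtained from $v(B)$ by increasing one $x_e$ with $e\notin C$ by one;
- if $|D(B)|<q$, the points obtained from $v(B)$ by setting one $z_j$ to zero, where $j\notin D(B)\cup\{k_1,\dots,k_l\}$.

All listed points are tight. Let $(x,z)$ be any tight point, with tree $B$. Then $v(B)$ is feasible and $z\le\mathbf 1_{K\setminus D(B)}$. By validity, $v(B)$ is tight and agrees with $z$ on $k_1,\dots,k_l$. So $(x,z)$ lies in the affine hull of the points listed for $B$.

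There are at most $(l+1)|C|^{p_l}$ trees, and $p_l\le|T|$. One rank computation therefore decides the question in the stated time. A set of $|E|+N$ affinely independent listed points certifies a facet, so the problem is in NP.

For hardness, we reduce from vertex cover. Take a graph with node set $U$ and $m\ge2$ edges, and a bound $q$ with $3\le q\le|U|$. Start $G$ as a cycle of black edges $g_0,\dots,g_m$. If the $t$-th edge of the given graph is $\{u,u'\}$, add two edges parallel to $g_t$, labeled $u$ and $u'$. For each $u\in U$, create a scenario in which the edges labeled $u$ fail. In one further scenario $*$, all black edges fail.

Let $T=V$, and consider $x(E)\ge m$. This is (3) with $C=E^0=E$ and $l=0$. Condition 2 holds because $G$ is 2-connected. The tree $\{g_1,\dots,g_m\}$ misses only scenario $*$, and each neighbor misses at most two scenarios. So condition 1′ holds and $J\subseteq\{*\}$.

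By Theorem 1, the inequality defines a facet exactly when a reliable tree serves $*$. A tree serving $*$ chooses one labeled edge for each $t=1,\dots,m$, and it misses one scenario for each label used. It is therefore reliable exactly when its labels form a vertex cover of size at most $q$. ∎

For (1), we can do better than enumeration. The first algorithm below combines the recursion of Dreyfus and Wagner [5] with the exterior algebra technique used for matroid constraints by Fomin et al. [8] and Eiben et al. [7]. The reduction follows the idea of paths with forbidden pairs (Gabow et al. [9]).

**Theorem 4.** *Whether (1) is facet-defining can be decided in time $2^{O(p)}\cdot\mathrm{poly}$, and also in time $2^{|V\setminus T|}\cdot\mathrm{poly}$. The problem is NP-complete, even if $N=3$, $q=2$, and (S1) and (S2) hold. It has no $2^{o(p)}\cdot\mathrm{poly}$ algorithm unless the Exponential Time Hypothesis fails.*

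*Proof.* Conditions (S1) and (S2′) can be checked in polynomial time. By Corollary 2, it remains to test (S3) for each scenario $j$. One spanning tree per scenario is a certificate, so the problem is in NP.

Let $H$ be the shrunk graph. Form $\Gamma$ from $G_j$ by contracting the components of $(V,E_j\setminus C)$ and deleting loops. Let $R$ be the set of nodes of $\Gamma$ that contain terminals. Every forest of $H$ extends to a spanning tree. So we must decide whether $\Gamma$ has a tree that covers $R$ and whose edges form a forest in $H$.

At most $|V\setminus T|$ nodes of $\Gamma$ lie outside $R$. For each choice of the node set of the tree, the question is an intersection problem for two graphic matroids, which is solvable in polynomial time [6]. This gives the second time bound.

For the first bound, we may assume $|R|\le p$, since otherwise the answer is no. Work in the algebra $\mathbb F_2[y_1,\dots,y_p]/(y_1^2,\dots,y_p^2)$, which has dimension $2^p$. For an edge $e$ of $H$ with ends $a$ and $b$, put $y_e=y_a+y_b$, and note that $y_e^2=0$. The coefficients of $y_Q=\prod_{e\in Q}y_e$ are the $|Q|\times|Q|$ minors of the incidence matrix of $Q$ over $\mathbb F_2$. Hence $y_Q\ne0$ exactly when $Q$ is a forest of $H$.

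For a node $u$ of $\Gamma$, a set $S\subseteq R$, and $0\le n<p$, define a subspace $L(u,S,n)$ as follows. The space $L(u,S,0)$ is spanned by $1$ if $S\subseteq\{u\}$, and is zero otherwise. For $n\ge1$, the space $L(u,S,n)$ is spanned by the products

$$y_e\,\xi\,\eta,\qquad \xi\in L(u',S',n'),\quad \eta\in L(u,S\setminus S',n-1-n'),$$

where $e=\{u,u'\}$ is an edge of $\Gamma$, $S'\subseteq S$, and $0\le n'<n$.

Products with a repeated edge vanish. By induction, $L(u,S,n)$ is therefore spanned by elements $y_Q$ in which $Q$ is a connected $n$-edge subgraph of $\Gamma$ covering $S\cup\{u\}$. It also contains $y_Q$ for every such $Q$ that is a tree, as we see by splitting the tree at an edge incident to $u$. So the answer is yes exactly when $L(u,R,n)\ne0$ for some $u\in R$ and $n<p$. Gaussian elimination computes bases of all these spaces in time $2^{O(p)}\cdot\mathrm{poly}$.

For hardness, take a 3-SAT formula in which every variable occurs with both signs. Number its literal occurrences $1,\dots,m$. Build a graph $\Gamma$ by joining the following gadgets in series from a node $s$ to a node $s'$:

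- For each variable, take two parallel paths, one for each truth value. The path for a value has an edge $e_i$ for every occurrence $i$ that this value makes false.
- For each clause, take parallel edges $e_i'$, one for every occurrence $i$ in the clause.

The formula is satisfiable exactly when some $s$–$s'$ path contains no pair $\{e_i,e_i'\}$.

Let $H$ have nodes $t_0,\dots,t_m$. Both $e_i$ and $e_i'$ join $t_{i-1}$ to $t_i$, and one more edge $g$ joins $t_m$ to $t_0$. Then $H$ is 2-connected. A subset of $E(H)\setminus\{g\}$ is a forest of $H$ exactly when it contains no pair.

Let $C=E(H)$ and $T=\{t_0,\dots,t_m\}$. The nodes of $G$ are the terminals, the nodes of $\Gamma$, and two new private end nodes for each edge of $C$. The edges are given by the scenarios:

- $E_1$ consists of $C$, links from each private end to the corresponding end in $H$, and links from $t_0$ to all nodes of $\Gamma$.
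- $E_2$ consists of $C\setminus\{g\}$, links from the private ends of these edges to the corresponding ends in $\Gamma$, the link $\{t_0,s\}$, and the links $\{t_i,s'\}$ for $i\ge1$.
- $E_3=E=E_1\cup E_2$.

Take $q=2$ and $k=1$, and partition $V$ into the $p=m+1$ components of $(V,E_1\setminus C)$. The shrunk graph is $H$, so (S2) holds. The set $E\setminus C$ connects $T$ through $s'$, so (S1) holds.

Every spanning tree of $H$ serves scenarios 1 and 3. It serves scenario 2 exactly when it contains an $s$–$s'$ path of $\Gamma$. By Corollary 2, inequality (1) defines a facet exactly when the formula is satisfiable.

Finally, $p$ is linear in the number of clauses. Under the Exponential Time Hypothesis, 3-SAT cannot be solved in time subexponential in the number of clauses [12]. ∎

## 5 Conclusion

We extended the facet theorem for scenario-based Steiner partition inequalities to multilevel partition inequalities with nested levels. The requirement that the failed edges of one scenario connect all parts is replaced by a reliability condition on spanning trees and their neighbors. For the original inequalities, we obtained an exact characterization and a recognition algorithm that is single-exponential in the number of parts.

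Some cases remain outside the structural result. If the levels are not nested, or if condition 1 holds but condition 1′ does not, we have only the necessary conditions of Theorem 1 and the exact test of Theorem 3. We have not tested the inequalities computationally, and their effect on the root gaps reported in [19] is a natural next question.
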